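# ENCORE: Personalized Review Summarization by No-Regret Self-Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A summarizer can be personalized without a user model: keep some of its past outputs in the prompt, favor those the user rated well, and let a frozen model produce more of the same. We prove that this scheme is a no-regret learning algorithm when the frozen model is an explicit Bayesian predictor built from the product distribution alone. The predictor never sees a rating, either offline or in its prompt. Suppose feedback is linear in $K$ aspects, each product has at most $N$ feasible summaries, and the prompt holds at most $M$ examples. Then the regret in every round $t$, against the best summary for the current product, is
$$O\Big(K/M+K\log M\sqrt{\log N/t}\Big).$$
A prompt of $\sqrt T$ examples therefore gives regret $\widetilde O(K\sqrt{T\log N})$ over $T$ rounds. With restarts, the method attains the optimal $V^{1/3}T^{2/3}$ rate under preference drift $V$. Up to a logarithm, no policy makes better use of a short context window. The proof shows that the prompt is a rapidly mixing Markov chain, whatever the geometry of the feasible summaries.

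## 1 Introduction

Readers of product reviews want different things from a summary, and what they want changes. Roy, Capponi and Goyal [1] model this as an online problem in which a system selects review sentences and receives one scalar rating. Their method, PREFER, stores a preference profile and updates it by mirror descent. Its guarantee concerns a surrogate loss, and they note that it gives no regret bound against other ways of selecting evidence.

They also test an alternative with no profile, in which a frozen language model is prompted with recent selections and ratings. It does about as well as a prompt with no feedback. Monea et al. [2] observe a similar failure on classification tasks. They find, however, that learning succeeds when the prompt holds only rewarded examples and the model samples with enough randomness.

It is not clear that such a scheme can have a guarantee. An imitator has no reward model and no exploration bonus, so it may lock in on its early outputs. Its prompt is also short, and $M$ noisy ratings determine a preference only to accuracy about $M^{-1/2}$. We therefore ask: *Can a frozen model learn the best evidence for a user, and follow that user over time, merely by imitating a short list of its own well-rated outputs?*

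We answer this with ENCORE, which (1) fixes a predictor offline, (2) samples each summary from it, and (3) writes the summary into the prompt with a probability that increases with its rating. We make three contributions.

First, we bound the true regret of ENCORE in every round, for stationary and drifting preferences (Theorem 1). The cost of a finite prompt is of order $1/M$ rather than $M^{-1/2}$.

Second, we prove the mixing estimate behind this bound (Theorem 3). It requires no reward gap and no eigenvalue condition, and it depends only logarithmically on the number of summaries.

Third, we show that the long-run guarantee extends to arbitrary evaluators, that the dependence on context length is nearly optimal, and that the method fails if it never deletes examples (Section 5).

## 2 Related Work

In-context learning is often modeled as Bayesian prediction [3]. Lee et al. [4] show that an ideal model pretrained on reward histories and optimal actions performs posterior sampling. Training on one's own successful outputs underlies self-imitation learning [5], and Liu et al. [6] analyze iterated training on accepted samples. *Our predictor is never retrained and has no knowledge of rewards.* The closest procedure is that of [2], whose evidence is empirical. We know of no earlier $\sqrt T$ regret bound for a frozen imitator in linear contextual bandits.

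Our stationary rate has the order of the frequentist bound for linear Thompson sampling with $N$ actions [7]. Under drift, the optimal exponent $2/3$ goes back to Besbes et al. [8], and Hu et al. [9] attain it for changing action sets. Sliding-window estimation [10] uses windows of order $(T/V)^{2/3}$. *ENCORE needs only about the square root of this length.* Learning with finite recall dates to Robbins [11]. Schneider and Vodrahalli [12] obtain a tight per-round rate of order $m^{-1/2}$ for full-information learners that recall $m$ reward vectors, and they ask about bandit feedback. *Our learner also recalls its own choices*, which carry information from ratings that have left the window.

Griffiths and Kalish [13] identify iterated Bayesian learning with Gibbs sampling. Lember and Watkins [14] add selection and derive the reversible equilibrium that we use. *These works describe the equilibrium, whereas a regret bound also requires the time to reach it.* We bound that time with the Brascamp–Lieb inequality [15, 16]. Our decomposition of variance along a latent variable is inspired by work on spin systems [17] and proximal samplers [18]. We also borrow annealing through log-concave laws from [19], and the passage from random contexts to a set of mean features from [20].

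## 3 Problem Setup

*Products and summaries.* Products $p_1,p_2,\dots$ are drawn independently from a known distribution $D$ with full support on a finite catalogue. Product $p$ has a nonempty set $\mathcal F(p)$ of at most $N$ feasible summaries, where $N\ge3$. We write $\Lambda=\log N$. Choosing up to $k$ of $n$ sentences under a token budget gives $\Lambda=O(k\log n)$. An *example* is a pair $x=(p,S)$ with $S\in\mathcal F(p)$. It has a known aspect profile $z(x)\in\Delta^{K-1}$, where $K\ge2$.

*Preferences and feedback.* The user has unknown preferences $w_1,w_2,\dots\in[0,1]^K$, fixed in advance. This includes the simplex-valued preferences of [1]. Their variation is
$$V_t=\sum_{u=2}^t\|w_u-w_{u-1}\|_1 .$$
After the system shows $x_t=(p_t,S_t)$, it receives a rating $f_t\in[0,1]$. The rating is drawn from a law that depends only on $t$ and $x_t$ and has mean $w_t^\top z(x_t)$.

*Regret.* We compare with the best feasible summary in each round:
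$$\mathrm{reg}_t=\mathbb E\Big[\max_{S\in\mathcal F(p_t)}w_t^\top z(p_t,S)-w_t^\top z(x_t)\Big]\in[0,1],\qquad R_T=\sum_{t=1}^T\mathrm{reg}_t .$$
Throughout, $T\ge2$, and $C$ denotes an absolute constant that may change from line to line.

## 4 ENCORE: Our Framework

### 4.1 Offline Construction of the Predictor

For $\theta\in\mathbb R^K$, define the Boltzmann policy
$$\pi_\theta(S\mid p)\propto\exp\big(\theta^\top z(p,S)\big).$$
For one-sentence summaries this is the Gumbel selection rule of [1]. The mean profiles that policies can achieve form the polytope
$$\mathcal M=\sum_pD(p)\,\mathrm{conv}\{z(p,S):S\in\mathcal F(p)\},$$
which we assume is not a single point.

Each $\mu$ in the relative interior $\mathrm{ri}\,\mathcal M$ is the mean profile of exactly one Boltzmann policy (Lemma 8). We write this policy as $\pi_\mu$, and put $\pi_\mu(x)=D(p)\pi_\mu(S\mid p)$. Let $H(\mu)\in[0,\Lambda]$ be the entropy of $\pi_\mu(\cdot\mid p)$, averaged over $p\sim D$. Our prior is
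$$P(d\mu)\propto\exp\big(KH(\mu)/\Lambda\big)\,d\mu\qquad\text{on }\mathrm{ri}\,\mathcal M. \tag{1}$$
Given a prompt $\mathbf x=(x_1,\dots,x_j)$, the predictor assigns to a new example $y$ the probability
$$\widehat\pi(y\mid\mathbf x)=\frac{\int\pi_\mu(y)\prod_i\pi_\mu(x_i)\,dP}{\int\prod_i\pi_\mu(x_i)\,dP}. \tag{2}$$
Its marginal on products is $D$, so it defines a rule $\widehat\pi(S\mid p,\mathbf x)$.

Equivalently, (2) minimizes log loss on *synthetic sessions*, which are generated by drawing $\mu\sim P$ and then independent examples from $\pi_\mu$. These sessions involve no users and no ratings.

### 4.2 Online Learning from Feedback

Fix a maximal prompt size $M\ge2$, and set
$$B=K\log(eM)+4\log M,\qquad G=\lceil2\log_2M\rceil,\qquad \tau_j=\big\lceil12(B+2)(1+2j\Lambda/K)\big\rceil .$$
The initial prompt is a synthetic session of length two. In every round, ENCORE draws $S_t\sim\widehat\pi(\cdot\mid p_t,\mathbf x)$, observes $f_t$, and *accepts* the example with probability $(1+f_t)/2$. Rounds are grouped into stages $j=2,\dots,M$, and the prompt has size $j$ during stage $j$.

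(i) *Replacement.* Stage $j$ begins with $\tau_j$ rounds in which each accepted example overwrites a uniformly random position of the prompt. In stage $M$ these rounds continue forever.

(ii) *Collection.* If $j<M$, the prompt is then held fixed for $G$ rounds. At their end, the first example accepted during them is appended. If none was accepted, the last example shown is appended.

**Theorem 1.** *For every catalogue, every preference sequence and every $t\ge1$, ENCORE satisfies*
$$\mathrm{reg}_t\le C\left(\frac KM+K\log M\sqrt{\frac{\Lambda}{t}}+V_t\right).$$

**Corollary 2.** *Given a bound $V\ge V_T$, restart ENCORE every $n=\min\{T,\lceil(KT\sqrt\Lambda/V)^{2/3}\rceil\}$ rounds, with $n=T$ if $V=0$. Then*
$$R_T\le C\,\frac{KT}{M}+C\log M\Big(K\sqrt{T\Lambda}+(K^2\Lambda V)^{1/3}T^{2/3}\Big).$$

The first term is dominated once $M\ge\sqrt n$. For fixed $K$ and $N$, a prompt of order $\min\{\sqrt T,(T/V)^{1/3}\}$ therefore suffices. The rates $\sqrt T$ and $V^{1/3}T^{2/3}$ cannot be improved even with unlimited memory, since two-armed bandits are a special case [8, 21].

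To explain the result, fix a preference $w$ and define
$$r(x)=\frac{1+w^\top z(x)}2,\qquad v(\mu)=\sum_x\pi_\mu(x)r(x)=\frac{1+w^\top\mu}2,\qquad q_\mu(x)=\frac{\pi_\mu(x)r(x)}{v(\mu)} .$$
Here $v(\mu)\in[\frac12,1]$ is the acceptance rate of $\pi_\mu$, and $q_\mu$ is the law of its accepted examples. Put
$$Z_j=\int v^j\,dP,\qquad d\rho_j=\frac{v^j\,dP}{Z_j},\qquad \nu_j(\mathbf x)=\int\prod_{i=1}^jq_\mu(x_i)\,d\rho_j .$$

**Theorem 3.** *The transition kernel of a replacement round on prompts of size $j$ is reversible with respect to $\nu_j$ and has nonnegative spectrum. Its spectral gap is at least*
$$\gamma_j=\frac1{2j\,(1+2j\Lambda/K)} .$$

At equilibrium, ENCORE thus acts like a policy drawn from $\rho_j\propto v^jP$. The prompt length serves as an inverse temperature, which yields regret $O(K/j)$.

The gap comes from the choice of prior. The Hessian of $-H$ equals the Fisher information that one example carries about $\mu$. Hence (1) makes $\rho_j$ strongly log-concave in the same metric that governs how quickly the prompt can change. Theorem 1 follows by growing the prompt slowly enough to stay near equilibrium. Appendix A gives the proofs.

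## 5 Robustness and Comparison with Alternatives

### 5.1 Independent Feedback

Roy et al. also use evaluators outside the learner's aspect space, such as an external language model. ENCORE has a long-run guarantee for any evaluator that does not change over time.

**Theorem 4.** *Let the mean rating be an arbitrary function $\bar f(x)\in[0,1]$, and run ENCORE without restarts. For every profile $\widehat w\in\Delta^{K-1}$ and every $\beta\ge0$, the Boltzmann policy with $\theta=\beta\widehat w$ satisfies*
$$\mathbb E_{\pi_\theta}\bar f-\lim_{t\to\infty}\mathbb Ef_t\le\frac{1+2K\log\big(eM^2(\Lambda+\beta)\big)}{M}.$$

### 5.2 Shorter and Longer Contexts

A *window-$m$ policy* chooses $S_t$ as an arbitrary function of $t$, $p_t$, the last $m$ triples $(p_u,S_u,f_u)$, and an independent random seed drawn in advance. This covers any frozen model prompted with the last $m$ interactions.

**Proposition 5.** *If $M\le T$ and $m\ge64M\log T$, some window-$m$ policy agrees with ENCORE in all $T$ rounds with probability at least $1-1/T$. The same holds with restarts.*

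**Proposition 6.** *For all $K\ge2$ and $m\ge1$, there is a catalogue with at most two summaries per product on which every window-$m$ policy has $R_T\ge\frac T{120}\min\{1,K/m\}$ for some stationary preference.*

For stationary preferences and $m\le\sqrt{T/\Lambda}$, self-imitation is therefore minimax optimal among all window-$m$ policies, up to a factor $O(\log T)$. On the other hand, keeping every accepted example is harmful, because old examples outweigh new ones.

**Proposition 7.** *Suppose ENCORE is modified to append every accepted example and delete none. Then $R_T\ge T/(32\log T)$ on a stationary instance with $K=2$ and one product.*

## 6 Conclusion

A frozen predictor with no knowledge of rewards can solve the evidence-selection problem by imitating its own outputs. Ratings are needed only to decide which outputs enter the prompt. With a suitable prior and continual replacement, this gives $\sqrt T$ regret, the optimal rate under drift, and nearly optimal use of a short context window.

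## A ENCORE Components

### A.1 Properties of the Predictor

Let $L$ be the span of the differences $z(p,S)-z(p,S')$. It is the direction space of $\mathcal M$, and $\pi_\theta$ depends only on the projection of $\theta$ onto $L$. All derivatives and inverses below are taken within $L$.

**Lemma 8 (Mean parametrization).** *The map $\theta\mapsto\mu(\theta)=\mathbb E_{\pi_\theta}z$ is a diffeomorphism from $L$ onto $\mathrm{ri}\,\mathcal M$. With $\Sigma=\mathbb E_{p\sim D}\mathrm{Cov}_{\pi_\theta}(z\mid p)$, we have*
$$\nabla^2H(\mu)=-\Sigma^{-1},\qquad \mathbb E_{\pi_\mu}(\partial_b\log\pi_\mu)^2=b^\top\Sigma^{-1}b\quad(b\in L),$$
*where $\partial_b$ differentiates in $\mu$ along $b$.*

*Proof.* The function $A(\theta)=\mathbb E_p\log\sum_Se^{\theta^\top z(p,S)}$ has Hessian $\Sigma$, which is positive definite on $L$. Every $\mu(\theta)$ lies in $\mathrm{ri}\,\mathcal M$, since $\pi_\theta$ has full support.

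Conversely, fix $\mu\in\mathrm{ri}\,\mathcal M$. The function $A(\theta)-\theta^\top\mu$ is at least $\max_{\mu'\in\mathcal M}\theta^\top(\mu'-\mu)$, so it is coercive on $L$. Its unique minimizer solves $\mu(\theta)=\mu$. The inverse function theorem gives $d\theta=\Sigma^{-1}d\mu$.

Since $H(\mu)=A(\theta)-\theta^\top\mu$, we get $\nabla H=-\theta$, which proves the first identity. The second follows from
$$\partial_b\log\pi_\mu(p,S)=b^\top\Sigma^{-1}\big(z(p,S)-\mathbb E_{\pi_\mu}[z\mid p]\big).\qquad\square$$

**Lemma 9 (Prior mass).** *For $\mu_0\in\mathcal M$, $a\in(0,1]$ and measurable $g\ge0$,*
$$\int g\,dP\ge(a/e)^K\int g\big((1-a)\mu_0+a\mu\big)\,dP(\mu).$$

*Proof.* The map $\mu\mapsto(1-a)\mu_0+a\mu$ sends $\mathrm{ri}\,\mathcal M$ into itself and has Jacobian $a^{\dim L}\ge a^K$. The density (1) varies by a factor of at most $e^K$. Change variables. $\square$

For a fixed preference $w$, define
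$$v^*=\max_{\mathcal M}v,\qquad \widehat v(\mathbf x)=\sum_y\widehat\pi(y\mid\mathbf x)r(y),\qquad \ell(\mathbf x)=\log\frac{v^*}{\widehat v(\mathbf x)}\ge0 .$$
A round played with prompt $\mathbf x$ has expected regret $2(v^*-\widehat v(\mathbf x))\le2\ell(\mathbf x)$.

**Lemma 10 (Regret at equilibrium).** *For $0\le s<j$,*
$$\mathbb E_{\nu_j}e^{s\ell}\le\Big(\frac{ej}{j-s}\Big)^K .$$

*Proof.* Draw $\mu\sim\rho_j$ and then $\mathbf x\sim q_\mu^{\otimes j}$. The powers of $v$ cancel, so the conditional law of $\mu$ given $\mathbf x$ is the posterior used in (2). Hence $\widehat v(\mathbf x)=\mathbb E[v(\mu)\mid\mathbf x]$, and Jensen's inequality gives
$$\mathbb E_{\nu_j}e^{s\ell}\le\mathbb E_{\rho_j}(v^*/v)^s=\frac{\int(v/v^*)^{j-s}dP}{\int(v/v^*)^jdP}.$$
Let $\mu_0$ maximize $v$, and put $a=(j-s)/j$. Since $v$ is affine,
$$v\big((1-a)\mu_0+a\mu\big)/v^*=1-a+a\,v(\mu)/v^*\ge\big(v(\mu)/v^*\big)^a .$$
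Apply Lemma 9 with $g=(v/v^*)^j$. $\square$

### A.2 Mixing of the Prompt

We use two classical inequalities.

*Efron–Stein.* If $x_1,\dots,x_j,y$ are i.i.d. and $\mathbf x^{i\leftarrow y}$ denotes $\mathbf x$ with $x_i$ replaced by $y$, then
$$\mathrm{Var}\,h(\mathbf x)\le\sum_i\tfrac12\,\mathbb E\big(h(\mathbf x)-h(\mathbf x^{i\leftarrow y})\big)^2 .$$

*Brascamp–Lieb* [15, 16]. Let $\rho\propto e^{-W}$ be a probability measure on an open convex set, where $W$ is $C^2$ and $\nabla^2W\succ0$. Every bounded smooth $F$ satisfies
$$\mathrm{Var}_\rho F\le\int\nabla F^\top(\nabla^2W)^{-1}\nabla F\,d\rho .$$

*Proof of Theorem 3.* Let $\mathsf T$ be the kernel. It writes $y$ into position $i$ with probability $\widehat\pi(y\mid\mathbf x)r(y)/j$, and it leaves the prompt unchanged on rejection. By the definitions,
$$\nu_j(\mathbf x)\widehat\pi(y\mid\mathbf x)r(y)=\int v(\mu)\,q_\mu(y)\prod_iq_\mu(x_i)\,d\rho_j=\frac{Z_{j+1}}{Z_j}\nu_{j+1}(\mathbf x,y). \tag{3}$$
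This expression is symmetric in $x_i$ and $y$, which proves reversibility.

*Step 1: The Dirichlet form.* Write $\mathbb E_\mu$ and $\mathrm{Var}_\mu$ for i.i.d. sampling from $q_\mu$, and take inner products in $L^2(\nu_j)$. By (3),
$$\mathcal E(h):=\langle h,(I-\mathsf T)h\rangle=\frac1j\int v(\mu)\sum_{i=1}^j\tfrac12\,\mathbb E_\mu\big(h(\mathbf x)-h(\mathbf x^{i\leftarrow y})\big)^2d\rho_j .$$
Each summand is an expected conditional variance, so it is at most $\mathbb E_\mu h^2$. Thus $\mathcal E(h)\le\|h\|^2$, and the spectrum is nonnegative. Since $v\ge\frac12$, the Efron–Stein inequality gives
$$\mathcal E(h)\ge\frac1{2j}\int\mathrm{Var}_\mu h\,d\rho_j. \tag{4}$$

*Step 2: Sensitivity to the latent policy.* Let $F(\mu)=\mathbb E_\mu h$, which is bounded and smooth. The score $\partial_b\log q_\mu$ has mean zero under $q_\mu$, and it differs from $\partial_b\log\pi_\mu$ by a constant. Since $q_\mu\le2\pi_\mu$, Lemma 8 bounds its variance by $2b^\top\Sigma^{-1}b$. By Cauchy–Schwarz,
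$$(\partial_bF)^2=\mathrm{Cov}_\mu\Big(h,\sum_i\partial_b\log q_\mu(x_i)\Big)^2\le2j\,(b^\top\Sigma^{-1}b)\,\mathrm{Var}_\mu h .$$
Taking $b=\Sigma\nabla F$ yields $\nabla F^\top\Sigma\nabla F\le2j\,\mathrm{Var}_\mu h$.

*Step 3: Variance across policies.* We have $\rho_j\propto e^{-W}$ with $W=-j\log v-KH/\Lambda$. The first term is convex, so Lemma 8 gives $\nabla^2W\succeq(K/\Lambda)\Sigma^{-1}$. The Brascamp–Lieb inequality and Step 2 imply
$$\mathrm{Var}_{\rho_j}F\le\frac{2j\Lambda}K\int\mathrm{Var}_\mu h\,d\rho_j .$$
Combining this with (4),
$$\mathrm{Var}_{\nu_j}h=\int\mathrm{Var}_\mu h\,d\rho_j+\mathrm{Var}_{\rho_j}F\le2j\Big(1+\frac{2j\Lambda}K\Big)\mathcal E(h).\qquad\square$$

### A.3 Regret Analysis

The analysis discards a few unlikely runs and follows the sub-probability law of the prompt on the remaining ones. For a sub-probability $Q$ on prompts of size $j$, let
$$\chi_j(Q)=\sum_{\mathbf x}Q(\mathbf x)^2/\nu_j(\mathbf x).$$
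This depends on the preference through $\nu_j$.

**Lemma 11 (Drift, replacement and growth).**

*(a) Changing the preference by $\delta$ in $\ell_1$ multiplies $\chi_j(Q)$ by at most $e^{2j\delta}$.*

*(b) If $\chi_j(Q)\le e^s$ with $s\ge2$, then $\chi_j(Q\mathsf T)\le e^{s-\gamma_j/2}$.*

*(c) Consider a collection phase at size $j<M$ that starts from $Q$, and let $\delta$ be the preference variation within it. Evaluate $\chi_j$ and $\chi_{j+1}$ at the preference of its last round, and suppose $\chi_j(Q)\le e^{s-4\delta}$. After discarding mass at most $2/M^2$, the law $Q'$ of the enlarged prompt satisfies*
$$\log\chi_{j+1}(Q')\le s+\frac{s+B}{j-1}.$$

*Proof.* (a) Since $r\ge\frac12$, each $r(x)$ changes by a factor in $[e^{-\delta},e^\delta]$. Hence $\prod_ir(x_i)$ and $Z_j$ each change by a factor in $[e^{-j\delta},e^{j\delta}]$.

(b) Let $h=Q/\nu_j$, whose mean under $\nu_j$ lies in $[0,1]$. By Theorem 3,
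$$\chi_j(Q\mathsf T)=\|\mathsf Th\|^2\le\|h\|^2-\mathcal E(h)\le(1-\gamma_j)\|h\|^2+\gamma_j\le e^s(1-\gamma_j/2).$$

(c) Let $r$, $\widehat v$ and $\ell$ refer to the last round, and put $\eta=(s+B)/(j-1)$. Discard the prompts with $\ell>\eta$. By Cauchy–Schwarz, Markov's inequality and Lemma 10 with exponent $j-1$,
$$Q(\ell>\eta)\le\sqrt{e^s\,\nu_j(\ell>\eta)}\le\sqrt{e^s(eM)^Ke^{-s-B}}=M^{-2}.$$
Also discard the runs in which the phase accepts nothing. Their mass is at most $2^{-G}\le M^{-2}$.

Given $\mathbf x$, and given that the first acceptance occurs in round $u$, the appended example has law $\widehat\pi(y\mid\mathbf x)r_u(y)/\widehat v_u(\mathbf x)$, where the subscript refers to $w_u$. As in (a), $r_u$ and $\widehat v_u$ are within a factor $e^\delta$ of $r$ and $\widehat v$. Therefore
$$Q'(\mathbf x,y)\le e^{2\delta}\,Q(\mathbf x)\,\mathbf 1\{\ell(\mathbf x)\le\eta\}\,\frac{\widehat\pi(y\mid\mathbf x)r(y)}{\widehat v(\mathbf x)} .$$
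Square this, divide by $\nu_{j+1}$ using (3), and sum over $y$. Since $Z_{j+1}/Z_j\le v^*$,
$$\chi_{j+1}(Q')\le e^{4\delta}\sum_{\mathbf x:\,\ell(\mathbf x)\le\eta}\frac{Q(\mathbf x)^2}{\nu_j(\mathbf x)}\cdot\frac{v^*}{\widehat v(\mathbf x)}\le e^{s+\eta}.\qquad\square$$

*Proof of Theorem 1.* Let $Q_t(\mathbf x)$ be the probability that round $t$ starts with prompt $\mathbf x$ and the run has not been discarded.

Set $\alpha_t=3(B+2)/j$ in the first round of stage $j$. After each replacement round, decrease it by $\gamma_j/2$, stopping at zero. By the choice of $\tau_j$, it is zero when collection begins. We claim that throughout stage $j$, with $\chi_j$ evaluated at $w_t$,
$$\log\chi_j(Q_t)\le s_t:=2+\alpha_t+8(j-1)V_t. \tag{5}$$

Initially $Q_1/\nu_2=Z_2/(r(x_1)r(x_2))\le4$, so $\chi_2(Q_1)\le4<e^2$. Within a stage, Lemma 11(a) and (b) preserve (5).

Now let a collection phase run from $t_0$ to $t_1$, and put $\delta=V_{t_1}-V_{t_0}$. Since $8(j-1)\ge2j+4$, part (a) gives
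$$\log\chi_j(Q_{t_1})\le s_{t_0}+2j\delta\le s_{t_1}-4\delta .$$
By part (c), the enlarged prompt satisfies
$$\log\chi_{j+1}(Q_{t_1+1})\le s_{t_1}+\frac{s_{t_1}+B}{j-1}=2+\frac{B+2}{j-1}+8jV_{t_1}$$
at the preference $w_{t_1}$. We have $1/(j-1)\le3/(j+1)$, so one more use of part (a) gives (5) in the first round of stage $j+1$. This proves the claim. The total discarded mass is at most $2/M$.

We next convert (5) into regret. Let $Y$ be the value of $\ell$ in round $t$, with $Y=0$ on discarded runs. Cauchy–Schwarz and Lemma 10 with exponent $j/2$ give
$$\mathbb Ee^{jY/4}\le1+\sqrt{e^{s_t}(2e)^K}\le2\sqrt{e^{s_t}(2e)^K}.$$
By Jensen's inequality, in every round of stage $j$,
$$\mathrm{reg}_t\le\frac2M+2\,\mathbb EY\le\frac{15K}j+\frac{12(B+2)}{j^2}+32V_t. \tag{6}$$

Note that $B+2\le6K\log M$. If $j=M$, then (6) is at most $C(K/M+V_t)$, as required.

Suppose $j<M$, and put $J=\max\{j,K\}$ and $\xi=K\log M\sqrt{\Lambda/t}$. Since $G\le\tau_i\le\tau_j$ for $2\le i\le j$, we have $t\le2j\tau_j\le CJ^2\Lambda\log M$. Hence
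$$K/J\le C\xi,\qquad (B+2)/J^2\le C\xi^2 .$$
If $j<K$, then $\mathrm{reg}_t\le1=K/J\le C\xi$. Otherwise $J=j$, and (6) gives $\mathrm{reg}_t\le C(\xi+\xi^2+V_t)$. The term $\xi^2$ can be absorbed because $\mathrm{reg}_t\le1$. $\square$

*Proof of Corollary 2.* There are at most $2T/n$ blocks. Summing Theorem 1 within each gives
$$R_T\le C\big(KT/M+KT\log M\sqrt{\Lambda/n}+nV\big).$$
If $V>KT$, the claimed bound is trivial. Otherwise the quantity being rounded up in the definition of $n$ is at least one, and substituting $n$ gives the result. $\square$

*Scope of the guarantee.* The results concern the exact predictor (2), which depends on $D$. We do not show that it can be computed efficiently or that an existing language model approximates it. Theorem 1 uses linear mean feedback, while Theorem 4 is only asymptotic. The restart schedule uses a bound on $V_T$. We do not claim that the dependence on $K$ in the $\sqrt T$ term is optimal.

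## B Additional Proofs

### B.1 Independent Feedback

*Proof of Theorem 4.* Put $r=(1+\bar f)/2$ and $v(\mu)=\mathbb E_{\pi_\mu}r$. Identity (3) does not use linearity, so $\nu_M$ is still stationary in the final stage. That chain is finite, irreducible and aperiodic, because every overwrite has positive probability. Summing (3) and applying Jensen's inequality,
$$\lim_{t\to\infty}\frac{1+\mathbb Ef_t}2=\frac{Z_{M+1}}{Z_M}\ge Z_M^{1/M}.$$

Let $\mu_0$ be the mean profile of $\pi_\theta$, and let $a=1/(M^2(\Lambda+\beta))$. For $\mu=(1-a)\mu_0+a\mu'$, concavity of $H$ gives
$$\mathrm{KL}(\pi_\mu\|\pi_{\mu_0})=H(\mu_0)-H(\mu)+\beta\widehat w^\top(\mu_0-\mu)\le a(\Lambda+\beta)=M^{-2}.$$
By Pinsker's inequality, $v(\mu)\ge v(\mu_0)-1/(2M)$. Lemma 9 then yields
$$Z_M^{1/M}\ge(a/e)^{K/M}\Big(v(\mu_0)-\frac1{2M}\Big)\ge v(\mu_0)-\frac1{2M}-\frac KM\log\frac ea .$$
Multiplying by two proves the theorem. $\square$

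### B.2 Shorter and Longer Contexts

*Proof of Proposition 5.* Put all of ENCORE's randomness, including its initial prompts, in the seed. The window and the seed then reveal which recent examples were accepted and where they were written. If the latest start or restart lies within the window, the prompt can be recomputed directly.

Otherwise consider the last $\lfloor m/2\rfloor$ rounds. Every collection phase follows at least $G$ replacement rounds, and $G\le2M\le m/22$. So at least $(\lfloor m/2\rfloor-G)/2\ge m/8$ of these rounds are replacement rounds. Each overwrites a given existing position with conditional probability at least $1/(2M)$. A position present at the start of these rounds therefore escapes being overwritten with probability at most $e^{-m/(16M)}\le T^{-4}$. Positions created later come from collection phases that lie entirely within the window.

By a union bound over rounds and positions, the window determines the prompt in all rounds with probability at least $1-1/T$. The window policy follows ENCORE whenever it can recover the prompt, and acts arbitrarily otherwise. $\square$

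*Proof of Proposition 6.* We adapt the rare-point construction of [22]. Let $J=\lfloor K/2\rfloor$ and $\epsilon=\min\{1,J/(4m)\}$. Product $i\in\{1,\dots,J\}$ has probability $\epsilon/J$ and two summaries, with profiles $\mathbf e_{2i-1}$ and $\mathbf e_{2i}$. Any remaining probability goes to a product whose only summary has profile $(\mathbf e_1+\mathbf e_2)/2$.

Draw $\sigma$ uniformly from $\{0,1\}^J$. Set $w_{2i-1}=\sigma_i$ and $w_{2i}=1-\sigma_i$, with any leftover coordinate zero, and let ratings be noiseless.

The seed and the products are independent of $\sigma$. Given the seed and the window's products, a window with $k$ products from $\{1,\dots,J\}$ takes at most $4^k$ values. The seed and window therefore carry at most $2\epsilon m\le J/2$ bits of information about $\sigma$.

They also determine a guess for each $\sigma_i$, namely the choice the policy would make on product $i$. Let $\bar e$ be the average error probability of these guesses, and let $h_2$ be the binary entropy. Fano's inequality, subadditivity of entropy and concavity give $J/2\le Jh_2(\bar e)$, so $\bar e\ge1/10$. Averaged over $\sigma$, each round has regret at least $\epsilon/10\ge\frac1{120}\min\{1,K/m\}$. Sum over rounds and choose the worst $\sigma$. $\square$

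*Proof of Proposition 7.* Let the two summaries have profiles $\mathbf e_1$ and $\mathbf e_2$. Take $w=(\frac12+\epsilon,\frac12-\epsilon)$ with $\epsilon=1/(16\log T)$. Write $\mu=(a,1-a)$, and let $\widehat a_t$ be the posterior mean of $a$ in round $t$. This is the probability of showing the better summary, and $\mathbb E\widehat a_1=\frac12$ by symmetry.

The prior density varies by a factor of at most $e^2$. Comparison with the Beta posterior under a uniform prior bounds the posterior variance after $j$ examples by $e^2/(4(j+3))\le2/j$. Appending an accepted example therefore raises the posterior mean, in expectation, by
$$\frac{\mathrm{Cov}(a,v\mid\mathbf x)}{\widehat v(\mathbf x)}=\frac{\epsilon\,\mathrm{Var}(a\mid\mathbf x)}{\widehat v(\mathbf x)}\le\frac{4\epsilon}j .$$
Each size $j$ is left at most once, so for all $t\le T$,
$$\mathbb E\widehat a_t\le\frac12+4\epsilon\sum_{j=2}^T\frac1j\le\frac34 .$$
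Hence $\mathrm{reg}_t=2\epsilon(1-\mathbb E\widehat a_t)\ge\epsilon/2$ in every round. $\square$
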